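\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Limits of individual payoff control by fair autocratic strategies in Cournot oligopoly game}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In an oligopoly, the profit of each firm depends on the outputs of all the others.
Ueda, Yagi and Ichinose showed that a firm in the undiscounted repeated Cournot game, with linear demand and large capacities, can nevertheless force its payoff to equal the average payoff of its opponents.
We ask how low a fair firm, or a fair alliance, can hold the payoff of \emph{each} outsider in the same game.
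For two or more outsiders, we find this ceiling in closed form, provided that the unit cost exceeds an explicit bound or the alliance contains a sufficiently large fraction of the firms.
The lower bound holds for randomized strategies with arbitrary memory, and a deterministic memory-one zero-determinant strategy comes arbitrarily close to it.
We then determine when a fair strategy can be collusion-enforcing, meaning that either all firms obtain the cartel payoff or every outsider obtains less.
A single firm has such a strategy whenever there are at most five firms.
It has none for six or more firms if the unit cost is at least $9/23$ of the demand intercept.
For any fixed positive cost, the smallest alliance with such a strategy has $N-\varphi^{5/2}\sqrt N+O(1)$ of the $N$ firms as members, where $\varphi$ is the golden ratio.

\section*{Author summary}
A fair zero-determinant strategy ties the profit of a firm to the average profit of its rivals, whatever they do.
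An average can hide large differences, since one rival may prosper while another makes losses.
This paper measures how much of this freedom a fair strategy can remove in the linear Cournot market.
When production is costly enough, a simple rule is nearly optimal: raise output slightly after earning more than the average, and lower it slightly after earning less.
For such costs, one fair firm can make the cartel the best outcome for every rival in a market of five firms, but not in a market of six.

\section{Introduction}
\label{sec:introduction}
In the Cournot oligopoly game, firms choose quantities of the same good, and the price falls with total output.
A cartel restricts output and earns the monopoly profit, but each member is tempted to produce more.
In the repeated game, one can ask how strongly a single firm can shape the incentives of the others without assuming that they are rational.

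Zero-determinant (ZD) strategies give such unconditional control by enforcing a linear relation between payoffs \cite{PreDys2012}.
They have been extended to many players and to alliances \cite{HWTN2014}, and, under the name of autocratic strategies, to arbitrary action sets \cite{McAHau2016}.
For finite action sets, it is now known when a single relation can be enforced, and strategies built from two pure or mixed actions suffice \cite{Ued2022,DimMcA2025}.
Control of individual opponents has been studied mainly in the public goods game.
There, Li and Hao constructed cooperation-enforcing strategies, against which an opponent attains its highest payoff only through full cooperation \cite{LiHao2019}.

The closest work to this paper is that of Ueda, Yagi and Ichinose \cite{UYI2025}.
They found a fair ZD strategy and a fair ZD alliance in the Cournot game.
In their simulations, the fair strategy led one adaptive opponent to the collusive output but failed with two, and they pointed out that it controls only the opponents' average.
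This leaves open whether the weakness belongs to their two-point strategy or to fairness itself.

We answer this question with a construction and a matching lower bound.
First, we give a fair ZD strategy that bounds the payoff of every outsider, and we prove under an explicit condition on the cost that no fair strategy has a lower ceiling than the limit of these bounds.
The two-point strategy is far from optimal: in the triopoly simulated in \cite{UYI2025}, it lets an opponent earn more than $0.1$, while the optimal ceiling is about $0.0213$.
Second, we determine when a fair strategy can have the property of Li and Hao.
When the unit cost is at least $9/23$ of the demand intercept, as it is in \cite{UYI2025}, a single firm can achieve this exactly for $N\le5$.
In large markets, an alliance can leave out only about $3.33\sqrt N$ firms.

Several ideas in the proofs are borrowed.
Combining two objectives with a multiplier is standard in approachability and constrained online learning \cite{Bla1956,MTY2009}.
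Letting the multiplier follow the accumulated imbalance is the idea of virtual queues \cite{Nee2010}.
Deterministic autocratic strategies appear in \cite{McAHau2016}, and feedback on accumulated payoff differences is studied in \cite{Ued2026b}.
The new part is the solution of the resulting minimax problem for the Cournot game, together with its consequences.

Sections \ref{sec:model} and \ref{sec:preliminaries} give the model and definitions.
Section \ref{sec:results} states the results, Section \ref{sec:numerical} evaluates them in an example, and Section \ref{sec:discussion} discusses their scope.
The proofs are collected in Section \ref{sec:methods}.

\section{Model}
\label{sec:model}
We use the model of \cite{UYI2025}.
Each of $N\ge2$ firms chooses an output in $[0,x_{\max}]$ and pays a unit cost $c$.
At total output $Q$, the price is $(a-bQ)_+$, where $y_+:=\max\{y,0\}$.
Throughout, $a>c>0$, $b>0$ and $a/b\le x_{\max}<\infty$.

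We measure outputs in units of $(a-c)/b$ and payoffs in units of $(a-c)^2/b$.
The payoff of firm $k$ is then
\begin{equation}
 s_k(\bm x)=x_k\,g(Q),\qquad g(Q):=\max\{1-Q,-\gamma\},\qquad \gamma:=\frac{c}{a-c},
\end{equation}
where $x_k\in[0,M]$ and $M\ge1+\gamma$.
The monopoly profit is $1/4$.
In the symmetric cartel, each firm produces $x^{(\mathrm C)}=1/(2N)$ and obtains $s^{(\mathrm C)}=1/(4N)$.

The game is repeated without discounting, and past outputs are observed.
The payoff of firm $k$ in the repeated game is
\begin{equation}
 \mathcal S_k:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,s_k(\bm x^{(t)}).
\end{equation}
An \emph{alliance} $J$ consists of $m$ firms, where $1\le m<N$, and the other $n:=N-m$ firms are \emph{outsiders}.
A single firm is the case $m=1$.
We write $X$ and $Y$ for the total outputs of the alliance and the outsiders, and $s_J:=Xg(Q)$ for the total payoff of the alliance.
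Strategies may use the whole history, and each group may randomize jointly.

\section{Preliminaries}
\label{sec:preliminaries}
Fix a \emph{share} $\theta\in(0,m/N]$ and define
\begin{equation}
 B=B_\theta:=s_J-\theta\sum_{l=1}^Ns_l=g(Q)\bigl[(1-\theta)X-\theta Y\bigr].
\end{equation}
For $\theta=m/N$, the relation $B=0$ says that members and outsiders have the same average payoff.
We call this case \emph{fair}.
For $m=1$ and $\theta=\chi/(\chi+N-1)$ with $0<\chi\le1$, it is the positively correlated relation of \cite{UYI2025} with slope $\chi$ and baseline zero.

\begin{definition}[after \cite{McAHau2016}]
A memory-one strategy of $J$ is \emph{autocratic}, or ZD, for the share $\theta$ if there is a bounded function $\psi$, defined on the actions that $J$ uses, such that
\begin{equation}
 \E\bigl[\psi(x_J^{(t+1)})\bigm|\bm x^{(t)}\bigr]-\psi(x_J^{(t)})=B(\bm x^{(t)})
 \label{eq:AS}
\end{equation}
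for all such actions and all actions of the outsiders.
Its \emph{width} is $\sup\psi-\inf\psi$.
\end{definition}

Summing Eq.~(\ref{eq:AS}) shows that $|\sum_{t\le T}\E B(\bm x^{(t)})|$ never exceeds the width \cite{Ued2026a}.
Our main lower bounds need only a weaker, one-sided property.

\begin{definition}
A strategy of $J$ \emph{secures} the share $\theta$ if $\liminf_{T\to\infty}T^{-1}\sum_{t\le T}\E B(\bm x^{(t)})\ge0$ against all strategies of the outsiders.
The \emph{ceiling} of a strategy is the supremum of $\mathcal S_k$ over all outsiders $k$ and all strategies of the outsiders.
We write $v(\theta)$ for the infimum of the ceilings of all strategies that secure $\theta$.
\end{definition}

Every autocratic strategy secures its share.
For a single firm, securing $1/N$ means being unbeatable with respect to the opponents' average.

\begin{definition}[after \cite{LiHao2019}]
A strategy of $J$ is \emph{collusion-enforcing} if the following hold.
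\begin{enumerate}
\item[(a)] Each member produces $x^{(\mathrm C)}$ in the first round and for as long as all firms have done so.
\item[(b)] Against any strategies of the outsiders, either $\mathcal S_l=s^{(\mathrm C)}$ for all firms $l$, or $\mathcal S_k<s^{(\mathrm C)}$ for all outsiders $k$.
\end{enumerate}
\end{definition}

Without fairness this is easy for every $N$: a firm can answer the first deviation by producing $M$ forever.
That threat costs the firm more than it costs rivals who stop producing.
The question is what can be done without falling behind the average.

\section{Theoretical results}
\label{sec:results}
For $0<\theta\le1$, let $\rho$ be the positive solution of $\theta=\rho^2/(1-\rho)$, and define
\begin{equation}
 \rho=\frac{\sqrt{\theta^2+4\theta}-\theta}{2},\qquad
 G(\theta):=\frac{(1+\rho)^3}{1-\rho},\qquad
 V(\theta):=\frac{(1-\theta)^2}{4G(\theta)}.
\end{equation}
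Both $\rho$ and $G$ increase with $\theta$.
At $\theta=1/6$ we have $\rho=1/3$ and $G=32/9$.
At $\theta=1$ we have $\rho=1/\varphi$ and $G=\varphi^5$, where $\varphi=(1+\sqrt5)/2$.
We also define
\begin{equation}
 \gamma_0(\theta):=\frac{2-3\rho}{2\rho(2+\rho)},\qquad
 u:=\sqrt{\gamma(1+\gamma)}-\gamma.
\end{equation}
The function $\gamma_0$ is decreasing, and $\gamma_0(1/6)=9/14$.
The number $u$ lies in $(0,1/2)$ and satisfies $u^2=\gamma(1-2u)$.

\subsection{Proportional strategy}
In the \emph{proportional strategy} with gain $\eta>0$, each member produces $X^{(t)}/m$, where $X^{(1)}\in[\theta,mM]$ and
\begin{equation}
 X^{(t+1)}=X^{(t)}+\eta B(\bm x^{(t)}).
 \label{eq:proportional}
\end{equation}
The rule is deterministic, so the members need no common source of randomness.
It uses only the outsiders' total payoff, yet it bounds each of their payoffs.

\begin{theorem}
\label{thm:upper}
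There are constants $\eta_0,C>0$, depending on the game, $m$ and $\theta$, such that for $0<\eta\le\eta_0$ the proportional strategy stays in $[\theta,mM]$ and is autocratic for the share $\theta$.
Along every play, every outsider $k$ satisfies
\begin{equation}
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^Ts_k(\bm x^{(t)})\le\min\{V(\theta),u^2\}+C\eta.
\end{equation}
In particular, $v(\theta)\le\min\{V(\theta),u^2\}$.
\end{theorem}
The proof is in Section \ref{subsec:upper}.

\subsection{Optimal ceiling}
We next show that, under a condition on $\gamma$ or $\theta$, neither memory nor randomization improves on this bound.

\begin{theorem}
\label{thm:lower}
Suppose that $n\ge2$.
\begin{enumerate}
\item[(i)] If $\gamma\ge\gamma_0(\theta)$, then $v(\theta)=V(\theta)$.
\item[(ii)] For every $\gamma>0$ there is $\theta_*\in(0,1)$, depending only on $\gamma$, such that $v(\theta)=V(\theta)$ for $\theta\ge\theta_*$ and $v(\theta)\ge V(\theta_*)$ for $\theta<\theta_*$.
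If $\gamma\ge9/14$, one can take $\theta_*=1/6$.
\item[(iii)] If $\epsilon:=\sqrt{\theta(1+\gamma)/((1-\theta)u)}<1$, then $v(\theta)\ge(1-\epsilon)^2u^2$.
\end{enumerate}
Against any strategy that secures $\theta$, each lower bound is achieved by a deterministic sequence of outputs, fixed in advance, in which at most two outsiders ever produce.
\end{theorem}
The proof is in Section \ref{subsec:lower}.

The two outsiders take turns.
One produces a moderate quantity and collects the profit, and the other produces a large quantity that pushes the price down.
To suppress the first, the alliance must expand its output, but it then bears more than its share of the losses caused by the second.

For a single fair firm, Theorem \ref{thm:upper} and part (iii) give $v(1/N)\to u^2$ as $N\to\infty$, for every $\gamma$.
In the original units this limit is
\begin{equation}
 \frac cb\bigl(\sqrt a-\sqrt c\bigr)^2.
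\end{equation}
Thus one opponent can always obtain a fixed fraction of the monopoly profit, although fairness keeps the opponents' average at or below $1/(4N)$.

\subsection{Width of nearly optimal strategies}
A small width is desirable because it limits the accumulated imbalance \cite{Ued2026a}.
It conflicts with individual control, and the order of the trade-off can be found exactly.

\begin{theorem}
\label{thm:width}
Suppose that $n\ge2$ and $\gamma>\gamma_0(\theta)$.
There are constants $C_1,C_2,\Delta_0>0$, depending on the game, $m$ and $\theta$, such that for every $\Delta\ge\Delta_0$:
\begin{enumerate}
\item[(i)] every autocratic strategy for the share $\theta$ with width at most $\Delta$ has ceiling at least $V(\theta)+C_1/\Delta^2$;
\item[(ii)] some deterministic strategy of this kind has ceiling at most $V(\theta)+C_2/\Delta^2$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{subsec:width}.
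Under these assumptions, autocratic strategies approach the optimal ceiling but never attain it.

\subsection{Collusion-enforcing strategies}
Comparing the ceiling with the cartel payoff gives a criterion for fair enforcement.

\begin{theorem}
\label{thm:collusion}
Let $\theta=m/N$, and consider the condition
\begin{equation}
 (N-m)^2<N\,G(m/N).
 \label{eq:criterion}
\end{equation}
\begin{enumerate}
\item[(i)] If (\ref{eq:criterion}) holds, or if $4Nu^2<1$, the alliance has a deterministic fair autocratic strategy that is collusion-enforcing.
\item[(ii)] Suppose that $\gamma\ge9/14$, or that $N$ exceeds a constant depending only on $\gamma$.
If (\ref{eq:criterion}) fails, no strategy that secures the share $m/N$ is collusion-enforcing.
\end{enumerate}
\end{theorem}

The condition $\gamma\ge9/14$ is the same as $c/a\ge9/23$.

\begin{corollary}
\label{cor:single}
A single firm has a fair collusion-enforcing autocratic strategy whenever $N\le5$ or $N\le1/(4\gamma)$.
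It has no collusion-enforcing strategy that secures the share $1/N$ in either of the following cases:
\begin{enumerate}
\item[(i)] $c/a\ge9/23$ and $N\ge6$;
\item[(ii)] $N\ge(1+\omega)/(4\gamma)$, where $\omega>0$ is fixed and $\gamma$ is sufficiently small in terms of $\omega$.
\end{enumerate}
\end{corollary}

\begin{corollary}
\label{cor:alliance}
Fix any $\gamma>0$.
As $N\to\infty$, the least size of an alliance with a collusion-enforcing strategy that secures its fair share is
\begin{equation}
 N-\varphi^{5/2}\sqrt N+O(1).
\end{equation}
An alliance of that size can use a fair autocratic strategy.
\end{corollary}
These three statements are proved in Section \ref{subsec:collusion}.

\section{Numerical examples}
\label{sec:numerical}
We evaluate the formulas at the parameters of \cite{UYI2025}, namely $(a,b,c,x_{\max})=(2,1,1,2.5)$.
No simulation is involved.
Here the normalized units are the original ones, $\gamma=1$, and Theorem \ref{thm:lower}(i) applies to a single fair firm for $3\le N\le10$.
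Table \ref{tab:ceiling} shows that the ceiling crosses the cartel payoff between five and six firms.

\begin{table}[ht]
\centering
\caption{\textbf{Optimal ceiling of a single fair firm for $\gamma=1$.}}
\label{tab:ceiling}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$N$ & 3 & 4 & 5 & 6 & 7 & 10 & $\to\infty$\\ \hline
$v(1/N)$ & 0.0213 & 0.0319 & 0.0410 & 0.0488 & 0.0557 & 0.0721 & 0.1716\\ \hline
$s^{(\mathrm C)}$ & 0.0833 & 0.0625 & 0.0500 & 0.0417 & 0.0357 & 0.0250 & 0\\ \hline
\end{tabular}
\end{table}

For $N=3$, the two-point fair strategy of \cite{UYI2025} uses the outputs $1/3$ and $5/2$.
Let the opponents repeat the outputs $1/3$ and $0$.
The firm's lead over their average is $1/18$ at its low output and $-7/3$ at its high output, so fairness forces the frequencies $42/43$ and $1/43$.
The active opponent earns $13/129\approx0.1008$.
This exceeds the cartel payoff and is more than four times the optimal ceiling.

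For $N=6$, the lower bound comes from rational numbers.
With weight $9/16$, outsider $k$ produces $5/12$, and with weight $7/16$, another outsider produces $5/4$ instead.
As long as the price is positive in both cases, the weighted mean of $s_k-\frac34B$ is
\begin{equation}
 \frac{25}{512}+\frac58\Bigl(X-\frac38\Bigr)^2,
\end{equation}
and $25/512>1/24$.

For $N=100$, condition (\ref{eq:criterion}) requires an alliance of $71$ firms.

\section{Discussion}
\label{sec:discussion}
Fair autocratic strategies enforce the same linear relation, but they differ greatly in what they allow a single opponent to earn.
In the triopoly, the weak individual control of the two-point strategy can be repaired by using intermediate outputs.
From six firms onward, when $c/a\ge9/23$, fairness itself prevents the firm from holding every opponent to the cartel payoff.

These results concern guarantees against arbitrary opponents, as is usual for autocratic strategies.
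The second outsider in the lower bound may lose money, and it does so in the example with six firms.
The bound therefore does not exclude collusive equilibria in large markets.
Conversely, Theorem \ref{thm:collusion}(i) makes the cartel the best outcome for each outsider, but it does not say that a given learning algorithm finds that outcome.
The strategy constructed there does not return to the cartel after a deviation.

One range remains open.
For $\gamma<\gamma_0(\theta)$ and $\theta<\theta_*$, we have bounds on $v(\theta)$ and its limit as $\theta\to0$, but no exact formula.
Corollary \ref{cor:single} shows that the threshold of five firms needs some condition on the cost.
We do not claim that $9/23$ is the best constant.

\section{Methods}
\label{sec:methods}
We write $V=V(\theta)$, $\overline X:=mM$, $I:=[\theta,\overline X]$, and
\begin{equation}
 X^*:=\frac{\rho}{1-\rho^2},\qquad \xi:=X-X^*.
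\end{equation}
The definition of $\rho$ gives
\begin{equation}
 1-\theta=\frac{1-\rho-\rho^2}{1-\rho},\qquad
 1-2\theta=\frac{(1-2\rho)(1+\rho)}{1-\rho},\qquad
 1-X^*=\frac{1-\theta}{1+\rho}.
 \label{eq:identities}
\end{equation}
Let $K$ bound both $|B|$ and the Lipschitz constant of $B$ in $X$, over all feasible $X$ and $Y$.

\subsection{Proof of Theorem \ref{thm:upper}}
\label{subsec:upper}
The first lemma allows a variable gain, which is needed later.

\begin{lemma}
\label{lem:feedback}
Let $\eta:I\to(0,1/K]$ be continuous, and put $\psi(X):=\int_\theta^Xdy/\eta(y)$.
For each $X\in I$ and each action of the outsiders, there is a unique $X'\in I$ with $\psi(X')=\psi(X)+B$.
Hence the rule $X\mapsto X'$ is autocratic.
If $\lambda:I\to\mathbb R$ is $L$-Lipschitz and $\Lambda(X):=\int_\theta^X\lambda\,d\psi$, then
\begin{equation}
 \lambda(X)B\le\Lambda(X')-\Lambda(X)+LK|X'-X|.
 \label{eq:drift}
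\end{equation}
\end{lemma}

\begin{proof}
At $X=\theta$, we have $B=\theta g(Q)(1-Q)\ge0$.
At $X=\overline X$, the price is zero and $Y\le nM$, so $B\le-\gamma M(m-\theta N)\le0$.
(For $m=1$, these are the two actions used in \cite{UYI2025}.)
Since $\psi'\ge K$, it follows that
\[
 \psi(\theta)-\psi(X)\le-K(X-\theta)\le B\le K(\overline X-X)\le\psi(\overline X)-\psi(X).
\]
As $\psi$ is continuous and strictly increasing, $X'$ exists and is unique.
Finally,
\[
 |\Lambda(X')-\Lambda(X)-\lambda(X)B|
 =\Bigl|\int_X^{X'}\bigl(\lambda(y)-\lambda(X)\bigr)\,d\psi(y)\Bigr|\le L|X'-X|\,|B|.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:multiplier}
There are Lipschitz functions $\lambda_1,\lambda_2$ on $I$ and a constant $c_1>0$ such that
\begin{equation}
 s_k-\lambda_1(X)B\le V-c_1\xi^2,\qquad s_k-\lambda_2(X)B\le u^2
\end{equation}
for all $X\in I$, all actions of the outsiders and every outsider $k$.
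\end{lemma}

\begin{proof}
Put $U:=X/\theta-1\ge0$ and $w:=1-Q$, so that $B=\theta g(Q)(U+w)$.
For $\tau\ge0$,
\[
 s_k-\frac\tau\theta B=g(Q)\,(x_k-\tau U-\tau w).
\]
If $w\ge0$, then $g=w$ and $x_k\le1-X-w$, so this expression is at most $w[1-X-\tau U-(1+\tau)w]$.
If $w<0$, then $g<0$ and $|g|\le\min\{|w|,\gamma\}$, so it is at most $\tau|g|(U-|g|)$.
Therefore
\begin{equation}
 s_k-\frac\tau\theta B\le\max\Bigl\{\frac{(1-X-\tau U)_+^2}{4(1+\tau)},\ \tau\min\Bigl\{\frac{U^2}4,\gamma U\Bigr\}\Bigr\}.
 \label{eq:branches}
\end{equation}

For $\theta<X<1$, put $R:=(1-X)/U$ and $\tau(X):=R^2/(1+2R)$.
Then $1+\tau=(1+R)^2/(1+2R)$ and $1-X-\tau U=UR(1+R)/(1+2R)$.
Hence
\[
 \frac{(1-X-\tau U)^2}{4(1+\tau)}=\frac{\tau U^2}4=F(X):=\frac{(1-X)^2(X-\theta)}{4(X+\theta-2\theta X)}.
\]
Let $r:=(1-\theta)(1-\rho)/(1+\rho)$.
Comparing powers of $1-X$ and using (\ref{eq:identities}), we obtain the polynomial identity
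\[
 4V(X+\theta-2\theta X)-(1-X)^2(X-\theta)=\xi^2(1-X+r).
\]
Since $0<X+\theta-2\theta X\le1$, this gives $F(X)\le V-r\xi^2/4$.

Define $\tau_1:=\min\{\tau(X),1/(2V)\}$ on $(\theta,1)$, and extend it by $\tau_1(\theta):=1/(2V)$ and $\tau_1:=0$ on $[1,\overline X]$.
The function $\tau$ is smooth on $(\theta,1]$, vanishes at $1$ and tends to infinity at $\theta$, so $\tau_1$ is Lipschitz.
Where $\tau_1=1/(2V)$, the first term in (\ref{eq:branches}) is at most $V/2$ and the second is at most $F(X)$, with $F(\theta)=0$.
For $X\ge1$, both terms vanish.
The first claim follows with $\lambda_1:=\tau_1/\theta$ and $c_1:=\min\{r/4,\ V/(2\overline X^2)\}$.

For the second claim, take the Lipschitz function $\tau_2:=\min\{(1-2u)/U,\ 1/(4u^2)\}$, with the second value at $U=0$.
The second term in (\ref{eq:branches}) is at most $\gamma(1-2u)=u^2$.
The first term is also at most $u^2$, because either $\tau_2U=1-2u$ or $\tau_2=1/(4u^2)$.
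We set $\lambda_2:=\tau_2/\theta$.
\end{proof}

Now let the gain be a constant $\eta\le\eta_0:=1/K$.
The rule in Lemma \ref{lem:feedback} is then (\ref{eq:proportional}), and $|X'-X|\le K\eta$.
Let $L$ be a Lipschitz constant for both $\lambda_1$ and $\lambda_2$, and let $\Lambda_1,\Lambda_2$ be their integrals with respect to $\psi$.
In every round,
\[
 s_k\le V+LK^2\eta+\Lambda_1(X')-\Lambda_1(X),
\]
and the same holds with $u^2$ and $\Lambda_2$ in place of $V$ and $\Lambda_1$.
Both $\Lambda_i$ are bounded, so summing over rounds proves the bound along every play, with $C=LK^2$.
The boundary terms are uniformly bounded, so the bound also holds for $\mathcal S_k$.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{subsec:lower}
A \emph{lottery} consists of two action profiles of the outsiders, with weights $p$ and $q=1-p$.
We write $\langle\cdot\rangle$ for the weighted mean at a fixed action of the alliance.

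\begin{lemma}
\label{lem:schedule}
Suppose that a lottery and a constant $\lambda\ge0$ satisfy $\langle s_k-\lambda B\rangle\ge\ell$ for all $X\in[0,\overline X]$.
Against any strategy that secures $\theta$, some deterministic sequence of the two profiles gives $\mathcal S_k\ge\ell$.
\end{lemma}

\begin{proof}
Choose the sequence inductively.
Its first $t-1$ terms and the strategy of the alliance determine the distribution of the alliance's action in round $t$.
Averaging the hypothesis over this distribution shows that one of the two profiles gives $\E[s_k-\lambda B]\ge\ell$ in round $t$.
Choose that profile.
Then $T^{-1}\sum_{t\le T}\E s_k\ge\ell+\lambda T^{-1}\sum_{t\le T}\E B$, and the last term has a non-negative lower limit.
\end{proof}

\paragraph{The main lottery.}
Fix two outsiders $k$ and $l$.
In profile 1, firm $k$ produces $Y_1$, and in profile 2, firm $l$ produces $Y_2$.
All other outputs of outsiders are zero.
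We set
\begin{equation}
 Y_1:=\frac{1-\theta}2,\qquad Y_2:=\frac{Y_1}\rho,\qquad
 \lambda:=\frac1{1+\rho},\qquad p:=\lambda^2,\qquad q=p\rho(2+\rho),
\end{equation}
and
\begin{equation}
 h:=\frac{1-\rho-\rho^2}{2(1+\rho)},\qquad
 \delta:=\gamma-\frac h\rho,\qquad
 \zeta:=\frac{\rho\lambda}2,\qquad
 \kappa:=\lambda(1-\theta).
\end{equation}
By (\ref{eq:identities}), we have $1-X^*-Y_1=h$, $1-X^*-Y_2=-h/\rho$ and $phY_1=V$.
We use this lottery only when $\delta>0$.
It is then feasible, since $Y_1<Y_2<1+\gamma\le M$.

The values of $g$ in the two profiles are $g_1=\max\{h-\xi,-\gamma\}$ and $g_2=\max\{-h/\rho-\xi,-\gamma\}$.
The corresponding values of $s_k-\lambda B$ are
\begin{align*}
 g_1\bigl[(1+\lambda\theta)Y_1-\kappa X\bigr]&=\kappa g_1(\lambda/2-\xi),\\
 g_2\bigl[\lambda\theta Y_2-\kappa X\bigr]&=-\kappa g_2(\zeta+\xi).
\end{align*}
Suppose that $\xi\le\gamma+h$.
Then $g_1=h-\xi$ and $g_2=-h/\rho-\xi+(\xi-\delta)_+$.
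Using
\[
 p\Bigl(h+\frac\lambda2\Bigr)=q\Bigl(\frac h\rho+\zeta\Bigr)=\frac{p\lambda(2+\rho)(1-\rho)}2,\qquad \frac{\kappa h\lambda}2=V,
\]
we obtain
\begin{equation}
 \langle s_k-\lambda B\rangle=V+\kappa\bigl[\xi^2-q(\xi-\delta)_+(\xi+\zeta)\bigr].
 \label{eq:first}
\end{equation}
In the same range, $\langle s_k\rangle=V-pY_1\xi$ and $\langle g\rangle=-\xi-\lambda h+q(\xi-\delta)_+$.
With $\lambda':=pY_1/X^*$, this gives
\begin{equation}
 \langle s_k-\lambda's_J\rangle=V+\lambda'\bigl[\xi^2+X\bigl(\lambda h-q(\xi-\delta)_+\bigr)\bigr].
 \label{eq:second}
\end{equation}
For $\xi\ge\gamma+h$, we have $g_1=g_2=-\gamma$, and the left-hand sides of (\ref{eq:first}) and (\ref{eq:second}) increase with $X$.
For $\xi\le\delta$ and $X\ge0$, both square brackets are non-negative.
To prove that either left-hand side is at least $V$ for all $X\ge0$, it thus suffices to check its bracket on $\delta\le\xi\le\gamma+h$.

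\paragraph{Part (i).}
Put $\delta_0:=\rho\zeta/(2+\rho)>0$.
Then
\[
 \frac h\rho+\delta_0=\frac{2-\rho-3\rho^2}{2\rho(1+\rho)(2+\rho)}=\gamma_0(\theta),
\]
so the hypothesis says that $\delta\ge\delta_0$.
For $\xi\ge\delta$,
\begin{equation}
 \xi^2-q(\xi-\delta)(\xi+\zeta)\ge\xi^2-q(\xi-\delta_0)(\xi+\zeta)=p(\xi-\rho\zeta)^2\ge0.
 \label{eq:square}
\end{equation}
Lemma \ref{lem:schedule} gives $v(\theta)\ge V$, and Theorem \ref{thm:upper} gives equality.

\paragraph{Part (ii).}
We first find $\theta_*$ such that the bracket in (\ref{eq:first}) is non-negative for all $\theta\in[\theta_*,1)$, and the bracket in (\ref{eq:second}) is non-negative for $\theta=\theta_*$.

Fix $\gamma>0$.
As $\theta\to1$, we have $\rho\to1/\varphi$, $h\to0$ and $\delta\to\gamma$.
Since $\zeta<1$ and $X^*<1$, both brackets are at least
\[
 \delta^2-h(1+1/\rho)(\gamma+h+1)
\]
on $\delta\le\xi\le\gamma+h$, once $\delta>0$.
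This bound tends to $\gamma^2>0$, so any $\theta_*$ close enough to $1$ works.

If $\gamma\ge9/14$, then (\ref{eq:square}) applies to all $\theta\ge1/6$.
At $\theta=1/6$, we have $X^*=3/8$, $\lambda h=5/32$, $q=7/16$ and $\delta>0$.
For $\xi\ge\delta$, the bracket in (\ref{eq:second}) is then at least
\[
 \xi^2+\Bigl(\xi+\frac38\Bigr)\Bigl(\frac5{32}-\frac7{16}\xi\Bigr)=\frac9{16}\xi^2-\frac{\xi}{128}+\frac{15}{256}>0.
\]
Hence $\theta_*=1/6$ works.

For $\theta\ge\theta_*$, we conclude as in part (i).
For $\theta<\theta_*$, we use the lottery and the constants $\lambda,\lambda'$ that belong to $\theta_*$.
Let $\mu:=\theta/\theta_*\in(0,1)$, so that $B_\theta=\mu B_{\theta_*}+(1-\mu)s_J$.
The two inequalities just proved give
\[
 \langle B_\theta\rangle\le\Bigl(\frac\mu\lambda+\frac{1-\mu}{\lambda'}\Bigr)\bigl(\langle s_k\rangle-V(\theta_*)\bigr)
\]
for all $X\ge0$.
Lemma \ref{lem:schedule} now applies with $\ell=V(\theta_*)$.

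\paragraph{Part (iii).}
We use a different lottery.
Firm $k$ produces $1-u$ with weight $p:=(1-\epsilon)\gamma/(\gamma+u)$, and otherwise firm $l$ produces $1+\gamma$.
From $u(\gamma+u)=\gamma(1-u)$ we get $p(1-u)=(1-\epsilon)u$.
In the first profile $u-X\le g\le u$, and in the second $g=-\gamma$.
Hence
\[
 \langle s_k\rangle\ge(1-\epsilon)u(u-X),\qquad
 \langle s_J\rangle\le X\bigl[p(u+\gamma)-\gamma\bigr]=-\epsilon\gamma X.
\]
The outsiders' total payoff is at least $-\gamma(1+\gamma)$ in both profiles.
Thus $\langle B\rangle\le-(1-\theta)\epsilon\gamma X+\theta\gamma(1+\gamma)$.
With $\lambda:=(1-\epsilon)u/((1-\theta)\epsilon\gamma)$, the terms in $X$ cancel:
\[
 \langle s_k-\lambda B\rangle\ge(1-\epsilon)u\Bigl[u-\frac{\theta(1+\gamma)}{(1-\theta)\epsilon}\Bigr]=(1-\epsilon)^2u^2.
\]
Lemma \ref{lem:schedule} completes the proof.
\qed

\subsection{Proof of Theorem \ref{thm:width}}
\label{subsec:width}
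\paragraph{Part (i).}
Use the main lottery.
Since $\delta>\delta_0$, the first inequality in (\ref{eq:square}) is strict.
The continuous function $\langle s_k-\lambda B\rangle-V$ is therefore positive for $\xi\ne0$, and it equals $\kappa\xi^2$ near $\xi=0$.
By compactness, it is at least $c_2\xi^2$ on $[0,\overline X]$ for some $c_2>0$.

At $X=X^*$, the values of $B$ in the two profiles are $\theta h^2(2+\rho)/\rho$ and $-\theta h^2/\rho^2$.
At this point, therefore, $\langle B\rangle=0$ and $\sigma^2:=\langle B^2\rangle>0$.
Both $B$ and $B^2$ are Lipschitz in $X$.
Hence there is $C_3>0$, independent of $\Delta\ge1$, such that
\[
 \langle2zB+B^2\rangle\ge\sigma^2-C_3\Delta|\xi|\qquad(0\le z\le\Delta).
\]
Take $\alpha:=2c_2\sigma^2/(C_3\Delta)^2$.
For all $X$ and all such $z$,
\begin{equation}
 \bigl\langle s_k-\lambda B+\alpha(2zB+B^2)\bigr\rangle
 \ge V+c_2\xi^2+\alpha\sigma^2-\alpha C_3\Delta|\xi|
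 \ge V+\frac{c_2\sigma^4}{C_3^2\Delta^2}.
 \label{eq:width}
\end{equation}

Given an autocratic strategy of width at most $\Delta$, put $z_t:=\psi(x_J^{(t)})-\inf\psi$ and $B_t:=B(\bm x^{(t)})$.
As in Lemma \ref{lem:schedule}, choose the outsiders' profiles inductively so that $\E[s_k-\lambda B_t+\alpha(2z_tB_t+B_t^2)]$ is at least the right-hand side of (\ref{eq:width}) in every round.
By (\ref{eq:AS}) and Jensen's inequality, $\E z_{t+1}^2\ge\E(z_t+B_t)^2$.
Consequently,
\[
 \sum_{t\le T}\E[2z_tB_t+B_t^2]\le\Delta^2,\qquad\Bigl|\sum_{t\le T}\E B_t\Bigr|\le\Delta.
\]
Averaging over rounds proves (i) with $C_1=c_2\sigma^4/C_3^2$.

\paragraph{Part (ii).}
Let $c_1$ and $L$ be as in Section \ref{subsec:upper}.
Fix $\beta>0$ so small that
\[
 K\beta(1+\overline X^2)\le1,\qquad4K\beta\overline X\le1,\qquad4LK^2\beta\le c_1.
\]
For $\Delta\ge\Delta_0:=\max\{1,\pi/\beta\}$, put $\nu:=\pi/(\beta\Delta)\le1$.
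Apply Lemma \ref{lem:feedback} with the gain $\eta(X):=\beta(\nu^2+\xi^2)$, which is at most $1/K$.
The width is at most $\int_{\mathbb R}dX/\eta(X)=\pi/(\beta\nu)=\Delta$.

Let $d:=|X'-X|$.
Between $X$ and $X'$, the gain is at most $2\eta(X)+2\beta d^2$.
Since $|\psi(X')-\psi(X)|\le K$ and $d\le\overline X$,
\[
 d\le2K\eta(X)+2K\beta d^2\le2K\eta(X)+d/2.
\]
Thus $LKd\le4LK^2\eta(X)\le c_1(\nu^2+\xi^2)$.
Let $\Lambda$ be the integral of $\lambda_1$ with respect to the present $\psi$.
Lemma \ref{lem:multiplier} and (\ref{eq:drift}) give
\[
 s_k\le V+c_1\nu^2+\Lambda(X')-\Lambda(X).
\]
Summing over rounds proves (ii) with $C_2=c_1\pi^2/\beta^2$.
\qed

\subsection{Proofs of Theorem \ref{thm:collusion} and its corollaries}
\label{subsec:collusion}
Condition (\ref{eq:criterion}) is equivalent to $V(m/N)<s^{(\mathrm C)}$.

\paragraph{Theorem \ref{thm:collusion}(i).}
The point $1$ is interior to $I$.
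We can therefore choose $\eta\le\eta_0$ such that $[1-\eta K,1+\eta K]\subset I$ and
\[
 \overline v:=\min\{V,u^2\}+C\eta<s^{(\mathrm C)}.
\]
The members share $X$ equally and start from $X=mx^{(\mathrm C)}=\theta/2$, which lies outside $I$.
From this output, the alliance stays at $\theta/2$ if all firms have just produced $x^{(\mathrm C)}$, and otherwise moves to $1+\eta B\in I$.
On $I$, it follows (\ref{eq:proportional}).

This is a deterministic memory-one strategy with property (a).
Put $\psi(X):=X/\eta$ on $I$ and $\psi(\theta/2):=1/\eta$.
Since $B=0$ at the cartel profile, Eq.~(\ref{eq:AS}) holds for every transition.

Let $P$ be the probability that all firms produce $x^{(\mathrm C)}$ forever.
If $P=1$, all firms obtain $s^{(\mathrm C)}$.
On every other play, Theorem \ref{thm:upper} applies from some round onward.
If $P<1$, the reverse Fatou lemma therefore gives
\[
 \mathcal S_k\le Ps^{(\mathrm C)}+(1-P)\overline v<s^{(\mathrm C)}
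\]
for every outsider $k$.
This proves (b).

\paragraph{Theorem \ref{thm:collusion}(ii).}
If $n\le2$, then $\theta\ge1/3$ and $n^2/N\le4/3<G(1/6)<G(\theta)$, so (\ref{eq:criterion}) holds.
Its failure thus implies $n\ge3$.

Take $\theta_*$ from Theorem \ref{thm:lower}(ii), with $\theta_*=1/6$ when $\gamma\ge9/14$.
When $\gamma<9/14$, assume that $N>1/(4V(\theta_*))$.
If $\theta\ge\theta_*$, the outsiders can achieve $\mathcal S_k\ge V(\theta)\ge s^{(\mathrm C)}$.
If $\theta<\theta_*$, they can achieve $\mathcal S_k\ge V(\theta_*)>s^{(\mathrm C)}$.
For $\gamma\ge9/14$, this last inequality holds because $\theta<1/6$ forces $N\ge7$, while $V(1/6)=25/512$.
In both cases, a third outsider never produces and obtains $0\ne s^{(\mathrm C)}$.
Both alternatives in (b) fail.
\qed

\paragraph{Corollary \ref{cor:single}.}
For $2\le N\le5$, we have $(N-1)^2/N\le16/5<32/9<G(1/N)$.
For $N\le1/(4\gamma)$, we have $4Nu^2<1$, because $u^2<\gamma$.
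Theorem \ref{thm:collusion}(i) gives existence in both cases.

For $N\ge6$, we have $(N-1)^2/N\ge25/6>32/9\ge G(1/N)$, which proves (i).
For (ii), let $\gamma\to0$.
Then $u^2/\gamma=1-2u\to1$, and $\epsilon^2=(1+\gamma)/((N-1)u)=O(\sqrt\gamma)$ uniformly for $N\ge(1+\omega)/(4\gamma)$.
For small $\gamma$, Theorem \ref{thm:lower}(iii) gives $v(1/N)>\gamma/(1+\omega)\ge s^{(\mathrm C)}$, which excludes (b).
\qed

\paragraph{Corollary \ref{cor:alliance}.}
For large $N$, Theorem \ref{thm:collusion} shows that the exact condition is
\[
 n<\sqrt{N\,G(1-n/N)}.
\]
The left-hand side increases with $n$ and the right-hand side decreases.
They cross at a real number $n_0\le\varphi^{5/2}\sqrt N$.
Since $G$ is smooth near $1$ and $G(1)=\varphi^5$,
\[
 n_0=\sqrt N\bigl(\varphi^{5/2}+O(n_0/N)\bigr)=\varphi^{5/2}\sqrt N+O(1).
\]
The largest admissible integer $n$ differs from $n_0$ by at most one.
\qed

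\end{document}
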